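# Order-Optimal Transmit Power for Slow Tracking With Fixed Filter Length Over Networks With Noisy Links

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study the least total transmit power with which every node of a connected network can track a drifting parameter to a prescribed mean-square deviation (MSD). The parameter is a sufficiently slow Gaussian random walk of length $M$, and the regressors are white and Gaussian. The links add independent Gaussian noise of equal variance, and energy is charged per link. The target may be any MSD above the centralized optimum that at least half of the $N$ nodes miss by a fixed margin on their own. For fixed $M$, we determine the least power up to a constant factor on every graph and for every profile of measurement noise. It is proportional to $W/(D-D_c)$. Here $D$ and $D_c$ are the target and centralized MSDs, and $W$ is the sum over all radii of the largest number of disjoint balls whose own data are insufficient for the target. A data-reserved periodic least-mean-squares (LMS) algorithm with coded combination over trees attains this order. The lower bound holds for all nonlinear, event-triggered, and interactive algorithms under an average power constraint. Its proof converts transmitted energy into a percolation process by exchanging node histories between two executions. For general $M$, the two bounds differ by a factor of order at most $\min\{M,\log N\}$.

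**INDEX TERMS** Adaptive networks, data-reserved periodic LMS, noisy communication, tracking, minimum energy, percolation.

## I. INTRODUCTION

The nodes of an adaptive network improve their estimates by exchanging information with their neighbors [2], [3]. These exchanges consume energy, and many algorithms have been designed to make them rarer or shorter.

Lee, Kong, Song, and Kim [1] introduced data-reserved periodic diffusion LMS (DR-PDLMS). Each node stores $p$ measurements, processes them in order, and transmits once. In their analysis, a longer period raises the error caused by measurement noise and lowers the error caused by link noise. Over noisy links, fewer transmissions can therefore give a better estimate. They also point out that a long period is harmful when the parameter drifts.

These three effects raise a question that the analysis of one algorithm cannot answer. With drift, measurement noise, and link noise all present, how much power does a given MSD require? In particular, does a periodic algorithm lose anything against one that transmits only when needed, or that uses the reverse links to request corrections?

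We answer this question up to constant factors for white Gaussian regressors, slow Gaussian drift, Gaussian links of equal noise variance, and fixed filter length. Every node must meet the target, and at least half of the nodes must need help to do so (Assumption 3). Our contributions are the following.

- We identify a packing sum $W$ that determines the order of the least power, from modest cooperation gains to nearly centralized accuracy (Theorem 1).
- We attain this order with a data-reserved periodic algorithm. It keeps the sequential adaptation step of [1] and replaces the combination step.
- We prove the matching lower bound for arbitrary algorithms. On a ring of identical nodes, for example, dividing the stand-alone MSD by $g$, with $2\le g\le\sqrt N/2$, takes power of order $g\log g$ per node. On a square grid it takes order $g$.
- We determine, on every graph, the order of the energy needed to deliver one bit to each node with error probability at most $1/10$ (Theorem 2). On a line it is $N\log N$, however much two-way interaction is allowed.

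Section II reviews earlier work, and Section III states the model and the theorems. Sections IV and V present and analyze the algorithm. Section VI proves the lower bounds, and Section VII compares topologies and algorithms.

*Notation:* All data are real, and logarithms are natural. We write $\|x\|_4=(\mathrm E\|x\|^4)^{1/4}$. The letters $c,C$ denote positive absolute constants that may change between uses, and $\asymp$ denotes equality up to such constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to vanishing drift, with the network, the filter length, and the normalized target fixed. We use Burkholder's inequality in the form $\|\sum_t x_t\|_4^2\le C\sum_t\|x_t\|_4^2$ for martingale differences $x_t$.

## II. RELATED WORK

Partial diffusion [4], data-selective diffusion [5], and compressed distributed LMS [6] reduce communication within particular families of algorithms. Diffusion with link noise and a random-walk parameter is analyzed in [7]. These works do not bound the performance of arbitrary algorithms.

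For noiseless links and long blocks of data, Su and El Gamal [8] give cut-set bounds for distributed averaging. Yang, Grover, and Kar [9] improve them on trees and obtain matching bounds as the distortion vanishes. Causal tracking has been studied for a star of noiseless rate-limited links [10] and for two nodes joined by a Gaussian feedback channel [11]. The recent work [12] finds the error decay exponent of state estimation over Gaussian networks at high signal-to-noise ratio (SNR).

The closest results on link noise concern one-way cascades. Logarithmic block lengths arise there in [13], and [14] shows that information vanishes along a Gaussian cascade with bounded energy per relay. Path and percolation bounds for noisy networks [15], [16] assign a fixed contraction coefficient to each channel use. They do not apply directly when nodes choose their energies adaptively under an average constraint. Noisy interaction over a single link is treated in [17]. To our knowledge, matching energy bounds for general graphs with unrestricted interaction were not known, either for tracking or for a single bit.

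We borrow several tools. Random-cluster couplings and the exchange of clusters between two samples come from statistical physics [18], [19]. The selection of scales in our tree construction follows the idea of [20]. The transmission of dyadic partial sums is the binary counter of [21], [22]. The entropy-power argument in Lemma 5 is of the type used in [23].

## III. PROBLEM FORMULATION

### A. DATA AND LINKS

Let $G$ be a connected undirected graph on a set $V$ of $N\ge2$ nodes. At time $i\ge1$, node $k$ observes a $1\times M$ regressor $u_{k,i}$ and a measurement $d_k(i)$, where

$$d_k(i)=u_{k,i}w_i^o+v_k(i),\qquad w_i^o=w_{i-1}^o+\xi_i,\qquad w_0^o=0.\tag{1}$$

*Assumption 1:* The variables $u_{k,i}\sim\mathcal N(0,\sigma_{u,k}^2I)$, $v_k(i)\sim\mathcal N(0,\sigma_{v,k}^2)$, and $\xi_i\sim\mathcal N(0,qI)$ are mutually independent. All variances are positive and known.

Write $s_k=\sigma_{u,k}^2/\sigma_{v,k}^2$, $s(S)=\sum_{k\in S}s_k$, and $s=s(V)$.

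*Assumption 2:* Each sampling time is followed by a finite number of communication rounds, chosen in advance by the designer. In each round, every directed link maps a real input $x$ to $x$ plus fresh independent $\mathcal N(0,\sigma_c^2)$ noise. The energy cost is $x^2$.

Silence is the input $0$. It is free, but the receiver still observes noise.

An *algorithm* chooses each input as an arbitrary measurable function of the sender's data so far, its earlier received symbols, and private or shared random seeds. After the rounds of time $i$, node $k$ forms an estimate $w_{k,i}$ in the same way. Its MSD is

$$\mathrm{MSD}_k=\limsup_{T\to\infty}\frac1T\sum_{i=1}^T\mathrm E\|w_{k,i}-w_i^o\|^2 .$$

The *power* $P$ is the corresponding upper time average of the expected energy spent on all links.

### B. THE TARGET AND THE PACKING SUM

For slow drift, the pooled data of a set $S$ permit an MSD of $(1+o(1))\sqrt{q/s(S)}$ per coordinate and no less (Lemmas 4 and 5). We therefore specify the target by a number $\theta\in(0,s)$ and put

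$$D=\sqrt{q/\theta},\qquad D_c=\sqrt{q/s},\qquad \Delta=D-D_c .\tag{2}$$

Let $P^\star$ be the infimum of the power over all algorithms with $\mathrm{MSD}_k\le MD$ for every $k$.

*Assumption 3:* At least half of the nodes satisfy $s_k\le3\theta/4$.

Some such condition is needed, since nodes that meet the target alone need not communicate. Assumption 3 holds automatically when $\theta\ge2s/3$, because at most one node has $s_k>s/2$.

Let $B(k,r)$ be the set of nodes within $r$ hops of $k$. Call this ball *$\theta$-light* if $s(B(k,r))<\theta$. Let $n_\theta(r)$ be the largest number of pairwise disjoint $\theta$-light balls of radius $r$. The *packing sum* is

$$W(\theta)=\sum_{r\ge0}n_\theta(r).\tag{3}$$

This definition and Lemmas 1, 2, and 8 apply to any nonnegative weights $s_k$ and any $0<\theta\le s$.

A light ball is a proper subset of $V$, so it has at least $r+1$ nodes. Hence $n_\theta(r)\le N/(r+1)$ and $W(\theta)\le N(1+\log N)$. Since $n_\theta$ is nonincreasing, we also have

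$$\tfrac12\sum_{j\ge0}2^jn_\theta(2^j)\le W(\theta)\le N+\sum_{j\ge0}2^jn_\theta(2^j).\tag{4}$$

*Lemma 1:* If $\theta\le\theta'\le\min\{2\theta,s\}$, then $W(\theta')\le N+4W(\theta)$.

*Proof:* Take a $\theta'$-light ball of radius $r\ge1$, and let $\rho=\lfloor r/4\rfloor$. It contains two disjoint balls of radius $\rho$, one around its center and one around a node at distance $2\rho+1$ from the center. One of them is $\theta$-light. Thus $n_{\theta'}(r)\le n_\theta(\lfloor r/4\rfloor)$, and we sum over $r$. ∎

### C. MAIN RESULTS

*Theorem 1:* Under Assumptions 1–3, there is $q_0>0$, depending on the network, $M$, and $\theta$, such that for $q\le q_0$,

$$c\,\bigl(W(\theta)+MN\bigr)\,\frac{\sigma_c^2\,q}{D-D_c}\;\le\;P^\star\;\le\;C\,M\,W(\theta)\,\frac{\sigma_c^2\,q}{D-D_c}.\tag{5}$$

The upper bound is attained by the algorithm in Table 1, with period $p\asymp(D-D_c)/q$.

The ratio of the two bounds is at most $C\min\{M,W(\theta)/N\}$. They therefore match on every graph for fixed $M$. They match for all $M$ on families of graphs with bounded $W(\theta)/N$.

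*Theorem 2:* Suppose that one node holds a uniform random bit. Each node must recover it with error probability at most $1/10$, using finitely many rounds over the links of Assumption 2. Let $W_{\rm bit}$ be the sum over $r\ge0$ of the largest number of disjoint balls of radius $r$ that avoid the source. Then the infimum of the expected total energy is $\asymp\sigma_c^2W_{\rm bit}$.

By scaling the link inputs, we take $\sigma_c^2=1$ in the proofs.

## IV. DATA-RESERVED PERIODIC LMS OVER TREES

### A. COLLECTION AND DISTRIBUTION TREES

In a rooted forest, let $h_k$ be the height of the subtree below node $k$. Define the *cost* of the forest as $\sum_k\log(2+h_k)$, summed over the nodes that are not roots.

*Lemma 2:* For $0<\theta'\le s$, there are a set of roots $R$ and two forests in $G$ rooted at $R$, each of cost at most $C(N+W(\theta'))$, with the following properties.

1. The node set $S$ of each tree in the *collection forest* satisfies $s(S)\ge\theta'$.
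2. The *distribution forest* contains all nodes.

*Proof:* See Appendix A.

We use $\theta'=\min\{2\theta,s\}$. Assumption 3 gives $W(\theta)\ge N/2$, so by Lemma 1 both costs are at most $CW(\theta)$.

### B. AN UNBIASED LINK CODE

*Lemma 3:* For every resolution $\tau>0$ and range $A\ge1$, there is a code with at most $C\log(2+A)$ link uses that maps a real input $x$ to $x+e$, where

$$\mathrm E[e\mid x]=0,\qquad \mathrm E[e^4\mid x]\le C\tau^4 .$$

If $\|x\|_4\le A\tau$, its expected energy is at most $C\log(2+A)$.

*Proof:* See Appendix B.

Vectors are sent coordinate by coordinate, with fresh randomness each time.

### C. THE ALGORITHM

For a collection tree with node set $S$, put $\mu=\sqrt{q\,s(S)}$. Each $k\in S$ starts from $\psi_{k,0}=0$ and applies the LMS recursion

$$\psi_{k,i}=\psi_{k,i-1}+\frac{\mu}{\sigma_{u,k}^2}\,u_{k,i}^T\bigl(d_k(i)-u_{k,i}\psi_{k,i-1}\bigr).\tag{6}$$

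The network distributes the weighted average $\psi_{S,i}=\sum_{k\in S}s_k\psi_{k,i}/s(S)$. If it sent only one-period increments, link errors would accumulate without bound. It instead sends increments over dyadic intervals, with finer resolution for longer intervals.

Let $a_k$ be the fraction of $s(S)$ that lies in the collection subtree of $k$. In Table 1, $h_k$ refers to the forest being used. Every code has range $A=C4^j(1+h_k)$ for a sufficiently large $C$.

**TABLE 1. Data-reserved periodic LMS over trees.**

Set $f_k(0)=0$. At time $np$, let $2^j$ be the largest power of two that divides $n$, and let $n'=n-2^j$.

| Step | Operation |
|---|---|
| Adaptation | Each node of a collection tree applies (6) to its $p$ reserved measurements. |
| Collection | Node $k$ adds $s_k(\psi_{k,np}-\psi_{k,n'p})/s(S)$ to the vectors received from its children. Unless it is a root, it sends the sum to its parent with resolution $2^{-j}\sqrt{qpa_k}/(1+h_k)$. |
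| Distribution | Each root's sum is relayed down its distribution tree. The link into node $k$ uses resolution $2^{-j}\sqrt{qp}/(1+h_k)$. |
| Combination | Node $k$ obtains $f_k(n)$ by adding its copy of the root's sum to $f_k(n')$. |
| Output | Node $k$ uses $w_{k,i}=f_k(n)$ for $(n+1)p\le i<(n+2)p$, and uses $0$ before time $2p$. |

For small $q$ we will have $p\ge2N$. Both passes then finish within one period, even if messages advance only one hop per sampling time.

## V. MEAN-SQUARE PERFORMANCE ANALYSIS

### A. THE AVERAGED FILTER

Fix any nonempty $S\subseteq V$, and put $\mu=\sqrt{q\,s(S)}$ and $\lambda=1-\mu$. We compare (6) with the linear recursion

$$z_{k,i}=\lambda z_{k,i-1}+\mu w_i^o+\mu u_{k,i}^Tv_k(i)/\sigma_{u,k}^2,\qquad z_{k,0}=0 .$$

For nonempty $U\subseteq S$ and $a=s(U)/s(S)$, solving this recursion gives

$$\sum_{k\in U}\frac{s_k}{s(S)}z_{k,i}=a\sum_{t=0}^{i-1}(1-\lambda^{t+1})\xi_{i-t}+\sum_{t=0}^{i-1}\lambda^tg_{U,i-t},\tag{7}$$

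where

$$g_{U,i}=\frac{\mu}{s(S)}\sum_{k\in U}\frac{u_{k,i}^Tv_k(i)}{\sigma_{v,k}^2}.$$

The vector $g_{U,i}$ has covariance $qaI$, and each of its coordinates has $\|\cdot\|_4$-norm at most $C\sqrt{qa}$.

*Lemma 4:* The following hold uniformly in $i$.

(a) $\|\psi_{k,i}-z_{k,i}\|_4^2=O(q)$.

(b) $\mathrm E\|w_i^o-\psi_{S,i}\|^2\le M\sqrt{q/s(S)}+o(\sqrt q)$.

(c) If $p\to\infty$ as $q\to0$, then for small $q$ every coordinate of $\sum_{k\in U}s_k(\psi_{k,i+p}-\psi_{k,i})/s(S)$ has $\|\cdot\|_4$-norm at most $C\sqrt{qpa}$.

*Proof:* The difference $\delta_i=\psi_{k,i}-z_{k,i}$ satisfies

$$\delta_i=\lambda\delta_{i-1}+\mu\bigl(u_{k,i}^Tu_{k,i}/\sigma_{u,k}^2-I\bigr)(w_i^o-\psi_{k,i-1}).$$

The last term is a martingale difference. By (7), $\|w_i^o-z_{k,i-1}\|_4^2=O(\sqrt q)$. Burkholder's inequality therefore gives

$$\|\delta_i\|_4^2\le O(\mu)\Bigl(\sqrt q+\max_{t<i}\|\delta_t\|_4^2\Bigr).$$

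Induction on $i$ proves (a).

For $U=S$, the expression (7) differs from $w_i^o$ by an error whose variance per coordinate is at most

$$q\,\frac{1+\lambda^2}{1-\lambda^2}\le\frac q\mu=\sqrt{q/s(S)} .$$

Together with (a), this proves (b).

In a $p$-step increment of either sum in (7), the squared coefficients add up to at most $p+(1-\lambda^p)^2/\mu\le2p$. Burkholder's inequality and (a) prove (c). ∎

### B. LINK ERRORS AND POWER

Heights strictly increase along a path toward a root. The sum of $(1+h_k)^{-2}$ along such a path is therefore less than $2$. Exchanging the order of summation, we obtain for the collection subtree $U$ of any node $k$

$$\sum_{l\in U}\frac{a_l}{(1+h_l)^2}\le2a_k .\tag{8}$$

The adaptation step does not use received signals. Conditionally on all data and drift, the link errors are thus martingale differences.

Consider a period with dyadic exponent $j$. By Lemma 4(c), (8), and Burkholder's inequality, each coordinate sent upward by $k$ has $\|\cdot\|_4$-norm at most $C2^j\sqrt{qpa_k}$. Each coordinate sent downward has norm at most $C2^j\sqrt{qp}$. The chosen ranges therefore satisfy the condition of Lemma 3. The total link error that reaches any node in this period has variance at most $C4^{-j}qp$ per coordinate.

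Unrolling the combination step follows the binary expansion of $n$, in which each exponent $j$ occurs at most once. Hence $f_k(n)$ equals $\psi_{S,np}$ plus a conditionally centered error of variance at most $Cqp$ per coordinate. Here $S$ is the collection tree of the root that serves $k$. The output is at most $2p$ samples old, and the intervening drift is independent of $w_{np}^o-\psi_{S,np}$. By Lemma 4(b),

$$\mathrm{MSD}_k\le M\bigl(\sqrt{q/\theta'}+Cqp\bigr)+o(\sqrt q).\tag{9}$$

We have $D-\sqrt{q/\theta'}\ge\Delta/4$. With $p=\lfloor c\Delta/q\rfloor$ for a small enough $c$, the right side of (9) is at most $MD$ for small $q$. Also $p\to\infty$, as required above.

The energy spent in a period with exponent $j$ is at most $CM\bigl(jN+W(\theta)\bigr)$. Such periods have frequency $2^{-j-1}$. Therefore

$$P\le CMW(\theta)/p\le CMW(\theta)\,q/\Delta ,$$

which is the upper bound in Theorem 1.

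## VI. LOWER BOUND FOR ARBITRARY ALGORITHMS

Fix an algorithm of finite power $P$ that meets the target. Throughout this section, $q$ is first taken small and the horizon $T$ is then taken large.

### A. THE POWER RECEIVED BY ONE NODE

*Lemma 5:* Suppose that an observer sees the random seeds, the data of a set $S$, and link outputs whose inputs have power $P_{\rm in}$. Let $M\bar D_T$ be its average MSD over times $1,\dots,T$. Then

$$P_{\rm in}\ge M\limsup_{T\to\infty}\bigl[\log(1+q/\bar D_T)-s(S)(\bar D_T+q)\bigr].$$

*Proof:* Let $H_i$ be the differential entropy of $w_i^o$ given the observer's information at time $i$, and let $MD_i$ be its MSD at that time. We have $e^{2H_i/M}\le2\pi eD_i$. By the conditional entropy-power inequality, the next drift increment raises the entropy by at least $\frac M2\log(1+q/D_i)$.

The next measurements lower it by at most $\frac M2s(S)(D_i+q)$. A link use with input $x$ lowers it by at most $\frac12\mathrm Ex^2$. Now sum over $i$ and apply Jensen's inequality. The boundary terms are negligible, because $H_1$ is finite and $H_{T+1}\le\frac M2\log(2\pi eq(T+1))$. ∎

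For a node with $s_k\le3\theta/4$, Lemma 5 gives incoming power at least $Mq/(5D)$. By Assumption 3,

$$P\ge MNq/(10D).\tag{10}$$

For $S=V$ and $P_{\rm in}=0$, Lemma 5 shows that the centralized conditional mean has average MSD at least $MD_c-o(\sqrt q)$. By orthogonality, $w_{k,i}$ is within $M\Delta+o(\sqrt q)$ of that conditional mean in time-averaged mean square. By Lemma 4(b), $\psi_{V,i}$ is within $o(\sqrt q)$ of it.

From now on, $\mu=\sqrt{qs}$, and $z_i$ denotes (7) with $U=S=V$. Put

$$L=\lceil C_1\Delta/q\rceil,\qquad C_1=10^8 .$$

Choose $i$ uniformly from $\{L,\dots,T\}$. The *window* consists of the times $i-L+1,\dots,i$ and their communication rounds. Let $\mathcal E$ be its expected energy. The preceding estimates and Lemma 4(a) give

$$\mathrm E\|w_{k,i}-z_i\|^2\le2M\Delta\ \text{ for every }k,\qquad \mathcal E\le2LP .\tag{11}$$

We next strengthen (10) to

$$P\ge cMNq/\Delta .\tag{12}$$

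If $\Delta\ge D/(20C_1)$, this follows from (10). Otherwise $\mu L\le1/10$ for small $q$.

In that case, take a node $k$ with $s_k\le3\theta/4$. Condition on $i$, everything before the window, the seeds, the regressors, the drift, and the measurement noise of $k$. Then $z_i$ is Gaussian. By (7), its conditional covariance has expectation at least $(qL/5)I$. By the law of large numbers, this covariance is at least $(qL/10)I$ on an event of probability at least $1/2$.

Given that event, the mean-square error in (11) is at most $4MqL/C_1$. The Gaussian maximum-entropy bound shows that the symbols received by $k$ in the window carry at least $\frac M2\log(C_1/40)\ge M$ nats about $z_i$. Their conditional expected input energy is then at least $2M$. Summing over the nodes in Assumption 3 gives $\mathcal E\ge MN/2$, which proves (12).

### B. FROM ENERGY TO PERCOLATION

Fix a reference node $o$, and call the distance from $o$ the *level* of a node. *Layer* $r$ consists of the edges whose higher endpoint has level $r$. A *block* is a connected component of a layer. The blocks partition the edges, and each node belongs to at most two blocks.

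Choose a coordinate $m$ uniformly from $\{1,\dots,M\}$. We run two executions of the window, the second marked by primes. They share $i$, $m$, everything before the window, the seeds, the regressors, and the drift in all coordinates other than $m$. Given these shared variables, they are independent. Each execution has the law of the original algorithm.

Let $\omega_0$ be the drift of coordinate $m$ in the window. Let $\omega_k$ consist of the measurements and received symbols of node $k$ in the window. The input sequence $x_{lk}$ on link $l\to k$ is a causal function of $\omega_l$, and the output sequence $y_{lk}$ is part of $\omega_k$. By the chain rule, the conditional density of one execution is

$$\phi_0(\omega_0)\prod_k\phi_k(\omega_k\mid\omega_0)\prod_{l\to k}\exp\Bigl(\langle x_{lk},y_{lk}\rangle-\tfrac12\|x_{lk}\|^2\Bigr).\tag{13}$$

Here $\phi_k$ is the density of the measurements of $k$ times the standard Gaussian density of its received symbols.

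To *swap* node $k$ means to exchange $\omega_k$ and $\omega_k'$. For a block $\Gamma$ and signs $\eta_k=\pm1$ on its nodes, define

$$F_\Gamma(\eta)=\frac12\sum_{l\to k\text{ in }\Gamma}\eta_l\eta_k\langle x_{lk}-x_{lk}',\,y_{lk}-y_{lk}'\rangle,\qquad J_\Gamma=F_\Gamma(\mathbf 1)-\min_\eta F_\Gamma(\eta).$$

Given both executions, declare each block *closed* with probability $e^{-J_\Gamma}$ and *open* otherwise, independently of the other blocks. The *cluster* of a node is its connected component in the graph formed by the open blocks.

*Lemma 6:*

(a) $\sum_\Gamma\mathrm EJ_\Gamma\le8\mathcal E+2N$.

(b) Suppose that $\phi_l$ in (13) does not depend on $\omega_0$ for $l$ in a set $S$, and fix $k\in S$. Consider the map that swaps all nodes in the cluster of $k$ if this cluster is contained in $S$, and otherwise does nothing. This map preserves the joint law of the two executions and the open blocks.

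*Proof:* For a link, write $\delta x=x-x'$, and let $\delta\nu$ be the difference of the two noise sequences. Fix $\Gamma$ and $\eta$, and let all sums run over the directed links of $\Gamma$ whose endpoints have different signs. Then

$$F_\Gamma(\mathbf 1)-F_\Gamma(\eta)=2\sum\|\delta x\|^2+Z_\eta,\qquad Z_\eta=\sum\bigl(\langle\delta x,\delta\nu\rangle-\|\delta x\|^2\bigr).$$

Run the executions simultaneously. In each round, the inputs are chosen before the noise differences, which are independent $\mathcal N(0,2)$ variables. Hence $\mathrm Ee^{Z_\eta}=1$. If $\Gamma$ has $b$ nodes, Jensen's inequality gives

$$\mathrm E\max_\eta Z_\eta\le\log\sum_\eta\mathrm Ee^{Z_\eta}=b\log2 .$$

Since $\mathrm E\|\delta x\|^2\le4\mathrm E\|x\|^2$, summing over the blocks proves (a).

For (b), use the identity

$$\langle x,y\rangle+\langle x',y'\rangle=\tfrac12\langle x+x',y+y'\rangle+\tfrac12\langle x-x',y-y'\rangle .$$

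The first term on the right is unchanged by swaps, as is $\|x\|^2+\|x'\|^2$. The joint density of the executions and the open blocks is therefore a factor that is invariant under swaps within $S$, multiplied by

$$\prod_{\Gamma\text{ closed}}e^{\min F_\Gamma}\prod_{\Gamma\text{ open}}\bigl(e^{F_\Gamma(\mathbf 1)}-e^{\min F_\Gamma}\bigr).\tag{14}$$

Swaps only permute the values of $F_\Gamma$, so they preserve its minimum. A cluster contains either all or none of the nodes of an open block, so swapping it preserves $F_\Gamma(\mathbf 1)$ for every open block. Thus (14) is unchanged. For a fixed set of open blocks, the map permutes coordinates and so preserves Lebesgue measure. ∎

### C. CLUSTERS MUST LEAVE LIGHT SETS

*Lemma 7:* There is an absolute constant $c_0\in(0,1)$ with the following property. If $s(S)<c_0\theta$ and $k\in S$, then the cluster of $k$ contains a node outside $S$ with probability at least $3/4$.

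*Proof:* Let $X$ be coordinate $m$ of $w_{k,i}-w_{k,i}'$. Let $Y$ be coordinate $m$ of

$$\sum_{t=0}^{L-1}(1-\lambda^{t+1})(\xi_{i-t}-\xi_{i-t}')+\sum_{t=0}^{L-1}\lambda^t\bigl(g_{V\setminus S,i-t}-g_{V\setminus S,i-t}'\bigr).$$

This is $z_i-z_i'$ with the measurement noise of $S$ omitted. The omitted part has variance at most $2c_0qL$, so (11) gives

$$\mathrm E(X-Y)^2\le16\Delta+4c_0qL .$$

Given the shared variables, $Y$ is a centered Gaussian variable. Since $(1-x)^2+x^2\ge1/2$, its conditional variance has mean at least $(1-c_0)qL$. That conditional variance itself has variance $O(q^2L)$. For $c_0\le10^{-8}$, it therefore exceeds $qL/2$ with probability $1-o(1)$, and

$$\Pr(XY\le0)\le\Pr\Bigl(|Y|\le\frac{\sqrt{qL}}{100}\Bigr)+10^4\Bigl(\frac{16}{C_1}+4c_0\Bigr)\le\frac1{20}.\tag{15}$$

Define a second law $\widetilde{\Pr}$ by replacing $\phi_l(\omega_l\mid\omega_0)$ with $\phi_l(\omega_l\mid0)$ for $l\in S$, in both executions. These nodes then measure a parameter whose coordinate $m$ does not drift during the window. The algorithm, the links, and the rule for opening blocks stay the same.

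The relative entropy of the original law with respect to this one is

$$s(S)\sum_{t=1}^Lqt\le s(S)\,qL^2\le4c_0C_1^2,$$

where we used $L\le2C_1D/q$ and $D^2=q/\theta$. Choose $c_0$ so small that, by Pinsker's inequality, the total variation distance is at most $1/20$.

Lemma 6(b) applies under $\widetilde{\Pr}$. Swapping a cluster of $k$ that lies in $S$ changes the sign of $X$. It leaves $Y$ unchanged, because $Y$ depends only on the shared variables, the two drifts, and the nodes outside $S$. Hence

$$\widetilde{\Pr}(\text{cluster of }k\subseteq S)\le2\,\widetilde{\Pr}(XY\le0)\le1/5 .$$

Under the original law, this probability is at most $1/4$. ∎

### D. THE COST OF PERCOLATION

*Lemma 8:* Let $J_\Gamma\ge0$ be finite random weights. Given these weights, let the blocks be closed independently with probabilities $e^{-J_\Gamma}$. Suppose that for every $\vartheta$-light ball and every node in it, the cluster of that node leaves the ball with probability at least $1/2$. Then

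$$W(\vartheta)\le C\Bigl(N+\sum_\Gamma\mathrm EJ_\Gamma\Bigr).$$

*Proof:* We first show that the costs of crossings at different scales add. We then count the crossings that the light balls force.

*Step 1.* For $t=2^j$, a *slab* of height $t$ is the union of layers $at+1,\dots,(a+1)t$, where $a\ge0$ is an integer. Its connected components are *cells*. A cell is *crossed* if it contains an open path from level $at$ to level $(a+1)t$.

Fix the weights. Let $\pi(Q)$ be the probability that cell $Q$ is crossed, and put $\alpha(Q)=-\log(1-\pi(Q))$. Cells of height one are blocks, and $\alpha(\Gamma)\le J_\Gamma$.

For a cell $Q$ of height $t\ge2$, let $x$ and $y$ be the sums of $\alpha$ over the cells of height $t/2$ in its lower and upper halves. A crossing of $Q$ crosses a cell in each half. These smaller cells use disjoint sets of blocks, so

$$\pi(Q)\le(1-e^{-x})(1-e^{-y}).$$

With $\gamma=e^{-(x+y)/2}$, it follows that $1-\pi(Q)\ge\gamma(2-\gamma)\ge\gamma$. Consequently,

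$$\frac{x+y}2-\alpha(Q)\ge\log(2-\gamma)\ge\log(1+\pi(Q))\ge\frac{\pi(Q)}2 .$$

Multiply by $t$ and sum over all cells and all heights $t\ge2$. Every cell of height $t/2$ lies in exactly one cell of height $t$, so the left side telescopes. Taking expectations over the weights gives

$$\sum_\Gamma\mathrm EJ_\Gamma\ge\frac12\sum_{j\ge1}2^j\,\mathrm E\bigl[\text{number of crossed cells of height }2^j\bigr].\tag{16}$$

*Step 2.* Write $n=n_\vartheta$, and fix $t=2^j$ with $j\ge1$. Take $n(256t)$ disjoint light balls of radius $256t$, and discard the one that contains $o$, if there is one.

For each remaining ball $B(k,256t)$, follow a shortest path from $k$ toward $o$. Within its first $128t$ steps, mark $25$ nodes whose levels are multiples of $t$ and are spaced $5t$ apart. For a marked node $l$, let $K_l$ be its connected component in the subgraph induced by the levels within $t$ of its own. Call $l$ *confined* if $K_l\subseteq B(k,256t)$.

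Suppose that $l$ is not confined. Then $K_l$ contains nodes at each of the distances $128t+3tb$ from $k$, for $b=0,\dots,39$. The $40$ balls of radius $t$ around these nodes are disjoint. They lie in $B(k,256t)$ and are therefore light. Their levels are within $2t$ of the level of $l$, so the balls obtained from different marked nodes are also disjoint. At most $n(t)/40$ marked nodes can thus fail to be confined.

Now suppose that $l$ is confined and that its cluster leaves $B(k,256t)$. An open path from $l$ must then change level by $t$ before it leaves $K_l$. Stop the path when this first happens, and keep the part after its last visit to the level of $l$. This part crosses a cell of height $t$, and that cell is contained in $K_l$.

The sets $K_l$ of confined nodes are disjoint. The expected number of crossed cells of height $t$ is therefore at least

$$\frac12\Bigl[25\,\bigl(n(256t)-1\bigr)_+-\frac{n(t)}{40}\Bigr].\tag{17}$$

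Put $\Sigma=\sum_{j\ge0}2^jn(2^j)$. Each term is at most $N$, and the terms with $2^j\ge N$ vanish. Substituting (17) into (16) gives

$$4\sum_\Gamma\mathrm EJ_\Gamma\ge\frac{25}{256}(\Sigma-11N)-\frac{\Sigma}{40}.$$

Since $25/256>1/40$, the lemma follows from (4). ∎

### E. COMPLETION OF THE PROOFS

*Proof of Theorem 1:* Lemmas 6–8 give $W(c_0\theta)\le C(N+\mathcal E)$. Applying Lemma 1 a fixed number of times and then (11), we obtain

$$W(\theta)\le C(N+LP)\le C(N+P\Delta/q).$$

By (12), $MN\le CP\Delta/q$. Together these prove the lower bound in (5). The upper bound was proved in Section V. ∎

*Proof of Theorem 2:* Give the source weight $1$ and all other nodes weight $0$. Then $W(1)=W_{\rm bit}\ge N-1$.

For the lower bound, run two executions with shared seeds, independent link noises, and complementary bits. Include the bit in the history of the source. The proof of Lemma 6 applies unchanged, with $S$ the set of all other nodes.

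For any node $k\in S$, both executions decode correctly with probability at least $4/5$. Swapping $k$ turns such an outcome into one in which both are wrong. By Lemma 6(b), the cluster of $k$ therefore omits the source with probability at most $2/5$. Lemmas 6(a) and 8 give $W_{\rm bit}\le C(N+\mathcal E)$, where $\mathcal E$ is now the total expected energy. By Fano's inequality, each node of $S$ needs incoming energy at least $c$. Hence $\mathcal E\ge cW_{\rm bit}$.

For the upper bound, the construction in Appendix A with $\theta'=1$ has the source as its only root. Relay the bit down the distribution tree with antipodal signals. Energy $C\log(2+h_k)$ makes the error probability on the link into $k$ at most $1/(20(1+h_k)^2)$. These probabilities sum to less than $1/10$ along any path, and the total energy is at most $CW_{\rm bit}$. ∎

## VII. PERFORMANCE COMPARISON

### A. EFFECT OF THE TOPOLOGY

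Let all nodes have the same SNR $s_1$, and let $g=\sqrt{\theta/s_1}$ be the factor by which cooperation must divide the stand-alone MSD. A ball is light exactly when it has fewer than $g^2$ nodes. For $2\le g<\sqrt N$ and small $q$, Theorem 1 gives, with constants depending only on $M$,

$$\frac{P^\star}{N}\asymp\sigma_c^2\sqrt{qs_1}\;\frac{g}{1-g/\sqrt N}\;\frac{W(\theta)}N .\tag{18}$$

On a ring, a proper ball of radius $r$ has $2r+1$ nodes. On a rectangular grid whose shorter side has $b$ nodes, it has order $(r+1)\min\{r+1,b\}$ nodes. Summing the resulting packing numbers gives the following values.

| Network | Order of $W(\theta)/N$ |
|---|---|
| Line or ring | $\log g$ |
| Grid with shorter side $b$ | $1+b^{-1}\max\{0,\log(g/b)\}$ |
| Square grid or complete graph | $1$ |

For every graph, $1\le W(\theta)/N\le C\log g$. Thus the line is the most expensive topology up to a constant, and a square grid is already as cheap as a complete graph. A corridor of width $\log g$ suffices to remove the penalty.

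### B. COMPARISON WITH PERIODIC DIFFUSION

The following comparison relies on the small-step-size approximation in [1, eq. (61)] and is not used in our proofs. Take identical nodes, ideal links, normalized step size $\mu$, and a doubly stochastic combination matrix $A$ on a graph of maximum degree $d$. We have $\|A\|_F^2\ge N/(d+1)$ and $\|A^j\|_F^2\ge1$. That formula then shows that the MSD of DR-PDLMS exceeds the fully averaged value by a factor of at least

$$1+\Bigl(\frac N{d+1}-1\Bigr)\bigl(1-(1-\mu)^{2p}\bigr).$$

On a large graph of bounded degree, a small relative excess $\varepsilon$ therefore requires $\mu p$ to be at most of order $\varepsilon/N$. The algorithm in Table 1 attains relative excess $\varepsilon$ with $\mu p\asymp\varepsilon$, over noisy links. Its period is longer by a factor of order at least $N$.

## VIII. DISCUSSION AND CONCLUSIONS

Under Assumptions 1–3, with slow drift and fixed filter length, the least transmit power has order $\sigma_c^2qW(\theta)/(D-D_c)$. The target determines how often the network should communicate, and the packing sum determines the energy of one exchange. Reserving data and transmitting periodically loses only a constant factor against event triggering, interaction, and all other strategies.

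The algorithm uses links at bounded average SNR, and its number of non-silent link uses obeys the same upper bound as its normalized energy. If one transmission reaches all neighbors with independent noises and is charged only once, the upper bound is unchanged. The lower bound then loses at most a factor equal to the maximum degree.

Our constants are far from sharp. The dependence on $M$ is not settled when both $M$ and $W(\theta)/N$ are large. We have not treated colored regressors, noiseless feedback, or a constraint on only the network-average MSD. Finally, the algorithm uses precomputed trees and so lacks the tolerance to link failures that motivates diffusion.

## APPENDIX A: PROOF OF LEMMA 2

*Claim:* Let $R$ be a nonempty set of nodes in a connected graph. Let $X_0$ be the set of all nodes. Let $X_1,X_2,\dots$ be sets, eventually empty, such that every node is within $2^{j+2}$ hops of $X_j\cup R$. Then there is a spanning forest rooted at $R$ of cost at most $C\sum_jb_j$, where $b_j=2^j|X_j|$.

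To prove the claim, put $j_0=0$. Let $j_{a+1}$ be the first $j>j_a$ with $b_j\le b_{j_a}/2$, and stop at the first index $I$ with $b_{j_I}=0$. Write $\rho_a=2^{j_a+2}$. Starting from $\mathcal T_I=R$, we construct forests $\mathcal T_a$ that contain $X_{j_a}\cup R$.

Suppose that $\mathcal T_{a+1}$ has been built. Every node is within $\rho_{a+1}$ hops of it. From each node of $X_{j_a}$, follow a shortest path toward $\mathcal T_{a+1}$ for at most $2\rho_a$ steps. If the forest has not been reached, continue for at most $\rho_a$ steps to a node of $X_{j_a}\cup R$.

Each walk ends either in $\mathcal T_{a+1}$ or at a node of $X_{j_a}$ that is at least $\rho_a$ closer to it. The union of the walks has at most $13b_{j_a}$ nodes. Within this union, every node reaches $\mathcal T_{a+1}$ in at most $6\rho_{a+1}$ steps. Attach the new nodes by breadth-first search in the union to obtain $\mathcal T_a$.

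The forest $\mathcal T_0$ is spanning. A node added at stage $a$ has final height at most $\sum_{l\le a}6\rho_{l+1}\le12\rho_{a+1}$. The cost is therefore at most a constant times

$$\sum_{a<I}b_{j_a}\,j_{a+1}=\sum_{l<I}(j_{l+1}-j_l)\sum_{a\ge l}b_{j_a}\le2\sum_{l<I}(j_{l+1}-j_l)\,b_{j_l}\le4\sum_jb_j .$$

This proves the claim.

*Roots.* Let $r(k)$ be the least radius with $s(B(k,r(k)))\ge\theta'$. Examine the nodes in increasing order of $r(k)$, and keep a ball $B(k,r(k))$ if it is disjoint from those already kept. Let $R$ be the set of kept centers. Every node $k$ is within $2r(k)$ hops of $R$.

*Distribution forest.* For $j\ge1$, let $X_j$ be the centers of a maximal disjoint family of $\theta'$-light balls of radius $2^j$. If $B(k,2^j)$ is light, then $k$ is within $2^{j+1}$ hops of $X_j$. Otherwise it is within $2^{j+1}$ hops of $R$. The claim and (4) give the stated cost.

*Collection forest.* Apply the claim to the subgraph induced by each kept ball $B(k,r)$, with root $k$. For $t=2^j\ge2$, let $X_j$ be the centers of a maximal disjoint family of balls of radius $t$ centered within $r-1-t$ hops of $k$. This set is empty if $r\le t$.

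Any node of $B(k,r)$ reaches $k$ or an eligible center by moving at most $t+1$ steps toward $k$. It is thus within $3t+1\le2^{j+2}$ hops of $X_j\cup\{k\}$ in the induced subgraph. The small balls lie in $B(k,r-1)$, so they are light. Those from different kept balls are disjoint. The sets $X_j$ therefore have total size at most $n_{\theta'}(2^j)$, and (4) again gives the stated cost. ∎

## APPENDIX B: PROOF OF LEMMA 3

By scaling, take $\tau=1$. Let $K=\lceil A^2\rceil$, and let $\bar x$ be $x$ clipped to $[-K,K]$. Send $x-\bar x$ without coding. This adds a standard Gaussian error. If $\|x\|_4\le A$, it costs expected energy at most $\mathrm Ex^4/K^2\le1$.

Round $\bar x+K$ at random to an adjacent integer, without bias. The result has $\ell\le C\log(2+A)$ binary digits. By the Gilbert–Varshamov bound, there is a binary linear code of dimension $\ell$, length $\ell'\le C\ell$, and minimum distance greater than $\ell'/4$. Send its symbols with a constant antipodal amplitude that gives hard-decision error probability $2^{-40}$. Syndrome decoding then fails with probability at most $2^{\ell'}2^{-40\ell'/8}\le2^{-4\ell}$.

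By linearity, digit $t$ is decoded incorrectly with a probability $p_t\le2^{-4\ell}$ that does not depend on the message. Replace each decoded digit $b$ by $(b-p_t)/(1-2p_t)$, which is unbiased. The error in the reconstructed integer is at most $C$ when decoding succeeds and at most $C2^\ell$ when it fails. Its fourth moment is therefore at most $C$. Subtracting $K$ and adding the received uncoded symbol completes the construction. ∎
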